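\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\PGLS}{PGLS}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\title{Full Convergence and Optimal Complexity of Neighborhood Search for Sparsity Constrained Optimization}
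\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a continuously differentiable function over the $s$-sparse points of a closed convex set $X\subseteq\R^n$. Lapucci, Levato, Rinaldi and Sciandrone proved that a particular subsequence of their neighborhood search accumulates at $\N$-stationary points. We modify the search so that all accumulation points are $\N$-stationary, without Lipschitz or compactness assumptions. With a Lipschitz gradient, bounded iterates and the Kurdyka--\L ojasiewicz property, the active subspace changes finitely often and the whole sequence converges. We then determine the oracle complexity of $\N$-stationarity. For $X=\R^n$ and the Hamming neighborhood of fixed radius $\rho\ge2$, the method reaches accuracy $\eps$ with $O(s^\rho L\Delta/\eps^2)$ evaluations, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. A matching lower bound holds for all randomized algorithms, all $n>s\ge\max\{40,2\rho+4\}$ and all small $\eps$. For general $X$, even $\rho$ and $2s\le n\le16^{s/\rho}$, the optimal factor is $(sn)^{\rho/2}$ in place of $s^\rho$.
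\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min_x\ f(x)\qquad\text{s.t.}\quad \|x\|_0\le s,\quad x\in X,
\end{equation}
for a continuously differentiable $f:\R^n\to\R$, a closed convex set $X$ and an integer $1\le s<n$. Best subset regression and portfolio selection with few assets have this form. The problem is NP-hard \cite{Nat}, so local methods are judged by the optimality conditions they guarantee and by the cost of reaching them.

Conditions that allow for changes of the support were studied in \cite{BE,BH}. Lapucci, Levato, Rinaldi and Sciandrone \cite{LLRS} brought several known conditions under one notion, $\N$-stationarity, which compares a point with a discrete neighborhood as in mixed variable programming \cite{AD,LPS}. Their main result \cite[Theorem 3.9]{LLRS} concerns the Sparse Neighborhood Search (SNS) method. It assumes a Lipschitz gradient, a compact level set and lower semicontinuous neighborhoods. Its conclusion is that the accumulation points of the \emph{unsuccessful} iterations are $\N$-stationary. It does not cover the other accumulation points, the convergence of the sequence, or the cost.

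Later work covers all accumulation points, but for local first-order conditions. Projected gradient descent accumulates at Bouligand stationary points \cite{OW}; see \cite{LS} for methods with momentum and \cite{JKM} for convergence under the Kurdyka--\L ojasiewicz (KL) property. These methods project onto the nonconvex feasible set. Closest to our algorithm is the Telescopic Method of Birgin and Mart\'inez \cite{BM}, which compares single swaps by one line search each. When $X$ is a box, the gradient is Lipschitz and the level set is bounded, all its limit points are Bouligand stationary.

As for cost, unconstrained stationarity requires $\Omega(L\Delta/\eps^2)$ evaluations in high dimension \cite{CDHS}. This was recently proved in every dimension at least seven \cite{GD7}, and in dimension six up to logarithms \cite{OP}. These bounds do not say what the neighborhood costs. Its size might enter additively, or sampling and gradient information might make a full scan unnecessary.

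We give a variant of SNS with three properties.
\begin{enumerate}
\item Every accumulation point is $\N$-stationary. Of the three assumptions of \cite{LLRS}, only lower semicontinuity is needed. SNS itself does not have this property (Example \ref{ex:sns}).
\item Under the assumptions of \cite{LLRS} and the KL property, the method makes finitely many jumps and the whole sequence converges.
\item With a Lipschitz gradient, accuracy $\eps$ costs $O(\nu L\Delta/\eps^2)$ evaluations, where $\nu$ is the number of distinct vectors $x$ in a neighborhood. For the Hamming neighborhoods of \cite{LLRS}, this \emph{product} is optimal among all randomized algorithms (Corollary \ref{cor:tight}).
\end{enumerate}
Most of the work is in the lower bound, which holds with $n$ and $s$ fixed as $\eps\to0$. To our knowledge, no complexity bounds for $\N$-stationarity were available. We claim no novelty for the factor $\eps^{-2}$ alone, which \cite{GD7,OP} obtain in smaller dimensions than ours.

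Section \ref{sec:def} fixes the definitions. Section \ref{sec:alg} presents the method and its convergence, and Section \ref{sec:comp} proves the complexity bounds. Section \ref{sec:end} concludes, and Appendix \ref{app} contains a smoothing lemma.

\section{Basic definitions and preliminary results}\label{sec:def}
As in \cite{LLRS}, we use the mixed-integer form of \eqref{prob} from \cite{BKS}. Put $I_0(y)=\{i\mid y_i=0\}$ and
\[
\Y=\{y\in\{0,1\}^n\mid |I_0(y)|\le s\},\qquad \X(y)=\{x\in X\mid x_iy_i=0\ \forall i\}.
\]
A pair $(x,y)$ is \emph{feasible} if $y\in\Y$ and $x\in\X(y)$. We call $y$ its \emph{label}. With $\Pi$ the Euclidean projection, set
\[
d(x,y)=\Pi_{\X(y)}[x-\nabla f(x)]-x,\qquad r(x,y)=\|d(x,y)\|.
\]
Both are continuous in $x$, and $r(x,y)=0$ exactly when $x$ is stationary for $f$ on $\X(y)$. The projection inequality gives
\begin{equation}\label{eq:dir}
\nabla f(x)^\top d(x,y)\le-r(x,y)^2 .
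\end{equation}

A \emph{neighborhood} $\N(x,y)$ is a finite set of feasible pairs containing $(x,y)$. The main example uses the Hamming distance $d_H$:
\[
\N_\rho(x,y)=\{(\Pi_{\X(\hat y)}(x),\hat y)\mid \hat y\in\Y,\ \X(\hat y)\ne\emptyset,\ d_H(y,\hat y)\le\rho\}.
\]
This is the projected neighborhood of \cite{LLRS}, because zeroing the entries outside $I_0(\hat y)$ before projecting does not change the projection. For $X=\R^n$, the vector part of a neighbor is $x$ with at most $\rho$ entries set to zero.

\begin{definition}\label{def:stat}
Let $\eps,\eta\ge0$. A feasible pair $(x,y)$ is \emph{$(\eps,\eta)$-$\N$-stationary} if every $(\hat x,\hat y)\in\N(x,y)$ satisfies
\begin{enumerate}
\item $f(\hat x)\ge f(x)-\eta$;
\item $r(\hat x,\hat y)\le\eps$ if $f(\hat x)\le f(x)$.
\end{enumerate}
In particular, $r(x,y)\le\eps$. The case $\eps=\eta=0$ is the \emph{$\N$-stationarity} of \cite[Definition 2.4]{LLRS}.
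\end{definition}

For $\sigma>0$ define the \emph{gap}
\[
\Theta_\sigma(x,y)=\max_{(\hat x,\hat y)\in\N(x,y)}\big\{f(x)-f(\hat x)+\sigma r(\hat x,\hat y)^2\big\}\ \ge0 .
\]
Directly from the definitions,
\begin{equation}\label{eq:cert}
\Theta_\sigma(x,y)\le\min\{\sigma\eps^2,\eta\}\quad\Longrightarrow\quad(x,y)\text{ is $(\eps,\eta)$-$\N$-stationary.}
\end{equation}

\begin{example}\label{ex:gap}
A zero gap is strictly stronger than $\N$-stationarity. Let $X=\R^2$, $s=1$ and $f(x)=\frac12(x_1-1)^2+\frac12(x_2-b)^2$. The pair $x=(1,0)$, $y=(0,1)$ is $\N_2$-stationary for every $b$, while its gap is at least $\sigma b^2-\frac12$.
\end{example}

\section{Algorithmic framework}\label{sec:alg}
The continuous step is the Armijo search used in \cite{LLRS}.

\begin{algo}[Projected-Gradient Line Search]
Fix $\gamma\in(0,\frac12)$ and $\delta\in(0,1)$. Given a feasible $(x,y)$, let $d=d(x,y)$. Return $\PGLS(x,y)=x+\alpha d$, where $\alpha$ is the largest of $1,\delta,\delta^2,\dots$ with $f(x+\alpha d)\le f(x)+\gamma\alpha\nabla f(x)^\top d$.
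\end{algo}

The outer method differs from SNS in three ways. It makes one line search for each distinct vector in the neighborhood. It compares all the results before moving. Finally, its acceptance threshold is of order $1/k$, which is small enough to preserve the optimal rate and large enough to stop the jumps on KL problems.

\begin{algo}[Threshold Neighborhood Search, TNS]
Take a feasible pair $(x^0,y^0)$ and $\eta_0>0$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Compute $\tilde x^k=\PGLS(x^k,y^k)$.
\item[Step 2.] For each distinct vector $\hat x$ occurring in $\N(x^k,y^k)$, select a label $\hat y$ that maximizes $r(\hat x,\hat y)$ subject to $(\hat x,\hat y)\in\N(x^k,y^k)$, and compute $\PGLS(\hat x,\hat y)$. Let $f_k^{\rm best}$ be the least objective value obtained.
\item[Step 3.] Choose any feasible $(x',y')$ with $f(x')\le f_k^{\rm best}$. If $f(x')\le f(\tilde x^k)-\eta_0/(k+1)$, set $(x^{k+1},y^{k+1})=(x',y')$; this is a \emph{jump}. Otherwise set $(x^{k+1},y^{k+1})=(\tilde x^k,y^k)$.
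\end{description}
\end{algo}

In Step 3 one may take the best pair from Step 2, or improve it by further local searches such as those of SNS. In all cases,
\begin{equation}\label{eq:key}
f(x^{k+1})\le f(\tilde x^k)\le f(x^k),\qquad f(x^{k+1})\le f_k^{\rm best}+\frac{\eta_0}{k+1}.
\end{equation}

\subsection{Convergence analysis}
Each result below says which of the following assumptions it uses.

\begin{assumption}\label{A:lsc}
If feasible pairs $(x^j,y^j)$ converge to $(x,y)$, then each element of $\N(x,y)$ is the limit of a sequence of elements of $\N(x^j,y^j)$.
\end{assumption}

\begin{assumption}\label{A:lip}
The map $\nabla f$ is $L$-Lipschitz on $\R^n$, with $L>0$.
\end{assumption}

\begin{assumption}\label{A:kl}
Let $h_y$ equal $f$ on $\X(y)$ and $+\infty$ elsewhere. For each feasible $(\bar x,y)$ there are $b>0$ and a continuous concave $\varphi:[0,b)\to[0,\infty)$, of class $C^1$ on $(0,b)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
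\[
\varphi'\big(f(x)-f(\bar x)\big)\dist(0,\partial h_y(x))\ge1
\]
for all $x\in\X(y)$ near $\bar x$ with $0<f(x)-f(\bar x)<b$.
\end{assumption}

The neighborhood $\N_\rho$ satisfies Assumption \ref{A:lsc} because projections are continuous. Assumption \ref{A:kl} is the KL property. It holds when $f$ and $X$ are definable in a common o-minimal structure \cite{BDLS,ABRS}, which covers semialgebraic problems and logistic regression.

We start with classical properties of the Armijo rule \cite{Ber}.

\begin{proposition}\label{prop:ls}
The line search terminates, and the following statements hold.
\begin{enumerate}
\item If $x^j\to\bar x$ in $\X(y)$ and $f(x^j)-f(\PGLS(x^j,y))\to0$, then $r(\bar x,y)=0$.
\item Under Assumption \ref{A:lip}, with $\sigma=\gamma\min\{1,\delta/L\}$,
\[
f(\PGLS(x,y))\le f(x)+\sigma\nabla f(x)^\top d(x,y)\le f(x)-\sigma r(x,y)^2 .
\]
If $L\le1$, the first trial step is accepted.
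\end{enumerate}
\end{proposition}
\begin{proof}
Termination follows from \eqref{eq:dir}.

(i) Suppose $r(\bar x,y)>0$. The decrease is at least $\gamma\alpha_jr(x^j,y)^2$, so $\alpha_j\to0$. Apply the mean value theorem to the rejected step $\alpha_j/\delta$ and let $j\to\infty$. This gives $(1-\gamma)\nabla f(\bar x)^\top d(\bar x,y)\ge0$, contrary to \eqref{eq:dir}.

(ii) The descent lemma and \eqref{eq:dir} give $f(x+\alpha d)\le f(x)+\alpha(1-L\alpha/2)\nabla f(x)^\top d$. Hence every trial step $\alpha\le1/L$ is accepted.
\end{proof}

From now on $\sigma$ has the value in (ii). By that statement, global minimizers have zero gap. The main convergence result follows.

\begin{theorem}\label{thm:conv}
Let $\{(x^k,y^k)\}$ be generated by TNS.
\begin{enumerate}
\item Under Assumption \ref{A:lsc}, every accumulation point is $\N$-stationary.
\item Let Assumption \ref{A:lip} hold, and let $f\ge f(x^0)-\Delta$ on the feasible set. Then
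\[
\min_{k<2K}\Theta_\sigma(x^k,y^k)\le\frac{\Delta+\eta_0}{K}\qquad\text{for all }K\ge1 .
\]
If Assumption \ref{A:lsc} also holds, every accumulation point has zero gap.
\item Let Assumptions \ref{A:lsc}--\ref{A:kl} hold, and let $\{x^k\}$ be bounded. Then there are finitely many jumps, $y^k$ is eventually constant, and $\sum_k\|x^{k+1}-x^k\|<\infty$. The whole sequence converges to a pair with zero gap.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let a subsequence converge to $(x^*,y^*)$, which is feasible by closedness. By monotonicity, $f(x^k)\to f(x^*)$ along the whole sequence. Fix $(\hat x,\hat y)\in\N(x^*,y^*)$. For large $k$ in the subsequence there are $(\hat x^k,\hat y)\in\N(x^k,y^k)$ with $\hat x^k\to\hat x$. Refining the subsequence, we may assume that Step 2 always selects the same label $\bar y$ for $\hat x^k$. By \eqref{eq:key},
\[
f(x^{k+1})-\frac{\eta_0}{k+1}\le f(\PGLS(\hat x^k,\bar y))\le f(\hat x^k).
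\]
Hence $f(x^*)\le f(\hat x)$. If equality holds, the decrease in these line searches tends to zero, so $r(\hat x,\bar y)=0$ by Proposition \ref{prop:ls}(i). Since $r(\hat x^k,\hat y)\le r(\hat x^k,\bar y)$, also $r(\hat x,\hat y)=0$.

(ii) The selection rule and Proposition \ref{prop:ls}(ii) give $f_k^{\rm best}\le f(\hat x)-\sigma r(\hat x,\hat y)^2$ for every $(\hat x,\hat y)\in\N(x^k,y^k)$. Thus
\[
\Theta_\sigma(x^k,y^k)\le f(x^k)-f(x^{k+1})+\frac{\eta_0}{k+1}.
\]
Summing over $K\le k<2K$ proves the bound. The right-hand side tends to zero, and Assumption \ref{A:lsc} makes $\Theta_\sigma$ lower semicontinuous. This proves the second claim.

(iii) We adapt the KL argument of \cite{ABRS,BST}. That argument does not control the length of a jump, so we first show that jumps cease. Put $f^*=\lim f(x^k)$, $\Delta_k=f(x^k)-f^*$, $d^k=d(x^k,y^k)$ and $\omega_k=(-\nabla f(x^k)^\top d^k)^{1/2}\ge\|d^k\|$. Then
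\begin{equation}\label{eq:dec}
\Delta_k-\Delta_{k+1}\ge\sigma\omega_k^2 ,
\end{equation}
so $\omega_k\to0$. If some $\Delta_k$ vanishes, the sequence is constant from then on. Assume therefore that all $\Delta_k$ are positive.

Let $\bar x^k=x^k+d^k$ and $u_k=f(\bar x^k)-f^*$. Then $u_k\to0$ and $u_k\ge\Delta_k-(1+L/2)\omega_k^2$. Also, $\nabla f(\bar x^k)-\nabla f(x^k)-d^k$ lies in $\partial h_{y^k}(\bar x^k)$ and has norm at most $(L+1)\omega_k$. The accumulation points form a compact set on which $f=f^*$. Cover it by finitely many neighborhoods from Assumption \ref{A:kl}, and let $\varphi$ be the sum of the corresponding functions. For large $k$ there are two cases:
\begin{itemize}
\item if $u_k\le\Delta_k/2$, then $(L+2)\omega_k^2\ge\Delta_k$;
\item if $u_k>\Delta_k/2$, then $(L+1)\varphi'(\Delta_k/2)\omega_k\ge(L+1)\varphi'(u_k)\omega_k\ge1$.
\end{itemize}
In both cases $\psi'(\Delta_k)\omega_k\ge1$ for the concave function $\psi(t)=2(L+1)\varphi(t/2)+2\sqrt{(L+2)t}$. With \eqref{eq:dec} this gives $\psi(\Delta_k)-\psi(\Delta_{k+1})\ge\sigma\omega_k$, so $\sum\omega_k<\infty$. Moreover,
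\[
\Delta_k\le\Delta_k\psi'(\Delta_k)\omega_k\le\psi(\Delta_k)\omega_k ,
\]
so $\sum\Delta_k<\infty$. A summable nonincreasing sequence satisfies $k\Delta_k\to0$. A jump at iteration $k$ requires $\Delta_k\ge\eta_0/(k+1)$, so there are finitely many jumps. After the last one, $y^k$ is constant and $\|x^{k+1}-x^k\|\le\omega_k$. The limit has zero gap by (ii).
\end{proof}

Parts (i) and (iii) fail for SNS, even for a strongly convex quadratic. Recall that SNS runs PGLS from the neighbors of $(\tilde x^k,y^k)$ in an arbitrary order and accepts the first point of value at most $f(\tilde x^k)-\eta_k$. A neighbor whose residual is at most $r(x^k,y^k)$ receives only one step. If no point is accepted and $f(\tilde x^k)>f(x^k)-\eta_k$, the iteration is unsuccessful and $\eta_k$ is multiplied by a constant $\theta$.

\begin{example}\label{ex:sns}
Let $X=\R^3$, $s=1$ and $f(x)=\frac14\|x-(1,1,2)\|^2$. Write $[t,i]$ for the pair with $x=te_i$ and $I_0(y)=\{i\}$. Let $\N[t,1]=\{[t,2],[t,1]\}$ and $\N[t,2]=\{[t,1],[t,2],[t,3]\}$, examined in this order, and let all other neighborhoods be singletons. All assumptions of \cite{LLRS} hold.

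On the first two axes, PGLS halves $|t-1|$ and lowers $f$ by $\frac3{16}(t-1)^2$. Start SNS at $[0,1]$ with $\eta_0=2^{-9}$ and $\theta=2^{-10}$. Iterations $0$ and $1$ switch axis, with gains $3\cdot2^{-6}$ and $3\cdot2^{-10}$ over $f(\tilde x^k)$. Iteration $2$ is unsuccessful, since its first step gains $3\cdot2^{-12}$ and each neighbor gains $3\cdot2^{-14}$. Now $(t-1)^2$ and the threshold have both been multiplied by $2^{-10}$, so the cycle repeats. Hence $[1,1]$ and $[1,2]$ are both accumulation points. The second is not $\N$-stationary, because $f(e_3)=\frac34<\frac54=f(e_2)$.
\end{example}

\section{Complexity results under Lipschitz continuity}\label{sec:comp}
A \emph{call} returns $f(x)$ and $\nabla f(x)$ at an arbitrary $x\in\R^n$, feasible or not. The set $X$ is known, and other computations, including projections, are not counted. We normalize $L=1$. Given a feasible $x^0$ with $f(x^0)-\inf f\le\Delta$, the \emph{task} is to output an $(\eps,\eps^2)$-$\N$-stationary pair. For general $L$ the results apply to $f/L$. When $X=\R^n$, this gives tolerances $(\eps,\eps^2/L)$ for $f$ and replaces $\Delta/\eps^2$ by $L\Delta/\eps^2$.

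\begin{proposition}\label{prop:up}
Let $\eps^2\le\Delta$, and let each neighborhood visited contain at most $\nu$ distinct vectors. Take $\eta_0=\eps^2$, and let $x'$ be the best vector of Step 2. Then TNS solves the task with at most $(4\nu+2)\lceil2\Delta/(\gamma\delta\eps^2)\rceil$ calls.
\end{proposition}
\begin{proof}
Every first trial step is accepted, so an iteration makes at most $2\nu+1$ calls. These calls determine $\Theta_\sigma(x^k,y^k)$. Stop when it is at most $\sigma\eps^2$, and apply \eqref{eq:cert} and Theorem \ref{thm:conv}(ii) with $\sigma=\gamma\delta$.
\end{proof}

\begin{theorem}\label{thm:low}
There is an absolute constant $C\ge1$ with the following property. Let $\N=\N_\rho$, and let $\rho\ge2$, $q\ge20$ and $m\ge\rho$ be integers with $s=1+q+m<n$. Let $\Delta\ge C\rho^2\eps^2$, and consider either of the cases
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $M=\binom m\rho$ and $X=\R^n$;
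\item $\rho$ is even, $M=\binom m{\rho/2}\binom{n-s}{\rho/2}$, and $X$ is a suitable set defined by bounds and one linear equation.
\end{enumerate}
Assume $16\le M\le2^{10q-1}$. Then there is a feasible $x^0$ such that every randomized algorithm making at most
\[
\frac{M\Delta}{256\,C\rho^2\eps^2}
\]
calls fails the task with probability at least $3/4$ on some coercive $f$ with $1$-Lipschitz gradient and $f(x^0)-\inf f\le\Delta$.
\end{theorem}

By the \emph{complexity} of the task we mean the least number of calls with which a randomized algorithm succeeds with probability at least $1/2$ on every instance.

\begin{corollary}\label{cor:tight}
Let $\N=\N_\rho$ with $\rho\ge2$, let $n>s\ge\max\{40,2\rho+4\}$, and let $\Delta\ge C\rho^2\eps^2$. Up to factors depending only on $\rho$, the complexity is
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $s^\rho\Delta/\eps^2$ for $X=\R^n$;
\item $(sn)^{\rho/2}\Delta/\eps^2$ in the worst case over closed convex $X$, if $\rho$ is even and $2s\le n\le16^{s/\rho}$.
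\end{enumerate}
TNS attains both bounds.
\end{corollary}
\begin{proof}
In (a), $\nu\le\sum_{j\le\rho}\binom sj$. In (b), choose $y^0$ and each $y'$ with exactly $s$ zeros. This is possible because turning ones of a label into zeros preserves feasibility. A neighbor then removes $i$ indices from $I_0(y)$ and adds $j\le i$, with $i+j\le\rho$. Hence $\nu\le(\rho+1)^2(sn)^{\rho/2}$, and Proposition \ref{prop:up} gives both upper bounds.

For the lower bounds take $q=\lfloor s/2\rfloor$. Then $m\ge\max\{19,\rho+1,s/3\}$, so $M\ge m\ge16$. Also $M\le16^s\le2^{10q-1}$. Finally, $\binom aj\ge(a/j)^j$ shows that $M$ has the stated order.
\end{proof}

The rest of the section proves Theorem \ref{thm:low}. The objective has a descending valley along a random path in $1+q$ variables. Short stretches of the valley, the \emph{bridges}, exist only when the remaining variables are near a random \emph{key}. Each key is one of $M$ neighbors of a fixed vector, so a bridge costs order $M$ calls. Nested \emph{rooms} keep the valley narrow and prevent an algorithm from locating it further on.

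Hidden paths were used for stationarity bounds in \cite{Vav,BuM}, and recursively nested random paths appear in \cite{Box}. The comparison with truncated functions is in the spirit of \cite{CDHS}. The bridges and keys are what produce the factor $M$.

\subsection{The valley}
Let $E_0=200$, $h_i=\lfloor E_{i-1}/5\rfloor$ and $E_i=E_{i-1}+h_i$. Put
\[
R_i=8^{E_i},\qquad W_i=3\cdot4^{E_i},\qquad \mu_i=16^{h_i},\qquad\Lambda_i=16^{E_i-E_0}.
\]
Then $40=h_1<h_2<\cdots$ and $W_i\le R_i/4$. For $i\ge1$,
\begin{equation}\label{eq:scales}
E_i\le6h_i+4,\qquad \frac{R_{i-1}}{R_i}=8^{-h_i},\qquad\frac{W_i}{R_{i-1}}\le3\cdot8^{-h_i},\qquad\frac{R_i}{16^{E_{i-1}}}\le4^{-h_i}.
\end{equation}

Fix an integer $\Lambda^*\ge1$, and choose $\kappa\ge1$ with $\Lambda_{\kappa-1}\le\Lambda^*<\Lambda_\kappa$. We form an ordered tree of \emph{blocks}. The root has level $\kappa$ and $\lfloor\Lambda^*/\Lambda_{\kappa-1}\rfloor\le\mu_\kappa$ children. Every other block of level $i\ge1$ has $\mu_i$ children. Children are one level below their parent, and blocks of level $0$ are leaves. The number $\Lambda$ of leaves satisfies $\Lambda^*/2\le\Lambda\le\Lambda^*$, and a block of level $i$ contains at most $\Lambda_i$ leaves.

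Each block $B$ has a \emph{center} $c_B\in\R^q$, which is $0$ for the root. Its \emph{exit} is $c_B+U_B$, and a child $B'$ has center $c_B+V_{B'}$. If $B$ has level $i$, then $U_B$ and these $V_{B'}$ are uniform in the ball of radius $R_i/32$ about $0$. All these random vectors are independent.

The path of a block $B$ of level $i$ is defined recursively. It starts at $c_B$ and \emph{rests} there for $R_i$ steps. For each child in turn, it makes a \emph{transfer} to the center of the child and then follows the path of the child. It ends with a transfer to the exit of $B$. Each transfer of $B$ consists of $R_i$ equal steps along a segment. Let $c_0,\dots,c_T$ be the path of the root, and let $[a_B,b_B]$ be the time interval of $B$. Induction on the level gives
\begin{equation}\label{eq:path}
\|c_t-c_B\|\le R_i/16\quad(a_B\le t\le b_B),\qquad\|c_{t+1}-c_t\|\le1/8 .
\end{equation}
The durations of full blocks satisfy $D_0=2R_0$ and $D_i\le\mu_i(3R_i+D_{i-1})$. By \eqref{eq:scales}, $D_i/16^{E_i}\le2^{-199}+3\sum_j4^{-h_j}\le1$. The same computation applies to the root with its own number of children. Hence
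\begin{equation}\label{eq:dur}
b_B-a_B\le16^{E_i},\qquad T\le16^{E_0}\Lambda .
\end{equation}

Write $p=(\tau,v)\in\R\times\R^q$. A \emph{piece} is a function
\[
P(p)=\tau+o_P+\tfrac12\dist(p,K_P)^2 ,
\]
where $K_P$ is compact and convex, together with an integer \emph{date}. There are two kinds.
\begin{itemize}
\item For $0\le t\le T$, the path piece $P_t$ has set $\{(t,c_t)\}$, offset $-4t$ and date $t$.
\item For a block $B$ of level $i$, the room piece $P_B$ has offset $30-4a_B$, date $a_B$ and set
\[
K_B=\{(\tau,v)\mid\tau\le b_B+R_i,\ \|v-c_B\|\le\min\{R_i,\tau-a_B\}\}.
\]
\end{itemize}
A rest or transfer from time $t'$ to time $t''$ comprises the pieces $P_t$ with $t'<t\le t''$. A block \emph{owns} the pieces of its transfers, the room pieces of its children and the pieces of their rests. Every piece of date greater than $R_\kappa$ has an owner.

Let $G$ be the minimum of all pieces. Call $P$ \emph{relevant} at $p$ if $P(p)\le G(p)+1$.

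\begin{lemma}\label{lem:vis}
Let a block $B$ of level $i$ own $P$. Then $K_P\subseteq K_B$ and $P_B-P<W_i^2/2$ everywhere. If $\dist(p,K_P)\ge W_i$, then $P(p)>P_B(p)+1$.
\end{lemma}
\begin{proof}
By \eqref{eq:scales} and \eqref{eq:path}, points of $K_P$ satisfy $a_B+R_i\le\tau\le b_B$ and $\|v-c_B\|\le R_i/4$. Since $W_i\le R_i/4$, the $W_i$-neighborhood of $K_P$ lies in $K_B$. Therefore $\dist(p,K_B)\le\max\{0,\dist(p,K_P)-W_i\}$. It follows that $\dist(p,K_P)^2-\dist(p,K_B)^2$ is nonnegative, and is at least $W_i^2$ when $\dist(p,K_P)\ge W_i$. By \eqref{eq:dur}, $o_{P_B}-o_P\le30+4\cdot16^{E_i}<W_i^2/2-1$. The claims follow.
\end{proof}

\begin{lemma}\label{lem:slope}
If $P_T$ is not relevant at $p$, then every convex combination of the gradients at $p$ of relevant pieces has norm at least $1/7$.
\end{lemma}
\begin{proof}
We have $\nabla P(p)=(1,0)+p-\Pi_{K_P}(p)$.

\emph{Gradients of rooms.} For a block $B$ of level $i$, put $R=R_i$, $\theta=\tau-a_B$, $\omega=\|v-c_B\|$ and $S=b_B-a_B+R$. If $\omega\le-\theta$, then $p$ projects onto the apex $(a_B,c_B)$ of $K_B$. If $\omega>-\theta$, its projection in the coordinates $(\theta,\omega)$ is
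\[
\begin{cases}
(\min\{\theta,S\},\,\omega)&\text{if }\omega\le\min\{R,\theta\},\\
(\frac{\theta+\omega}2,\frac{\theta+\omega}2)&\text{if }\omega>\min\{R,\theta\}\text{ and }\theta+\omega\le2R,\\
(\min\{\max\{\theta,R\},S\},\,R)&\text{otherwise.}
\end{cases}
\]
In each of these three cases,
\begin{equation}\label{eq:room}
\nabla P_B(p)=\Big(1+\zeta,\ \xi\,\frac{v-c_B}{\omega}\Big),\qquad\xi\ge0,\quad\zeta\ge-\xi ,
\end{equation}
where the second component is zero if $\xi=0$. Moreover, $\xi>0$ implies $\omega\ge\min\{R,|\theta|\}$, and $\theta\ge R$ implies $\zeta\ge0$.

If $\tau\le-2$, all pieces have $\partial_\tau P\le-1$. If $\tau\ge T$, all have $\partial_\tau P\ge1$. So assume $-2<\tau<T$. Let $j$ be an integer in $[0,T]$ nearest to $\tau$, and put $r=\|v-c_j\|$.

\emph{Relevant rooms.} Since $|j-a_B|\le2|\theta|$, we have $\|c_j-c_B\|\le|\theta|/4$. Since $|\tau-j|\le2$ and $j\ge\tau-\frac12$,
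\[
P_B(p)-P_j(p)\ge26+4\theta+\tfrac12\dist(p,K_B)^2-\tfrac12r^2 .
\]
If $r\le3$, the right-hand side is at least $26-8-\frac92>1$, because $\dist(p,K_B)\ge\max\{0,-\theta\}$. If $\omega\le-\theta$, then $\dist(p,K_B)^2=\theta^2+\omega^2$ and $r^2\le(\omega+|\theta|/4)^2\le\omega^2+\frac9{16}\theta^2$. The right-hand side is then at least $26-4|\theta|+\frac7{32}\theta^2>1$. Thus, if $P_B$ is relevant, then $r>3$ and \eqref{eq:room} holds.

A relevant room also satisfies $\|c_j-c_B\|\le R/2$. For the root this is \eqref{eq:path}. For any other block, Lemma \ref{lem:vis} gives $\dist(p,K_B)<W_{i+1}\le R$. Then $a_B-R\le j\le b_B+2R$, and \eqref{eq:path} gives the bound. Consequently,
\begin{equation}\label{eq:half}
P_B\text{ relevant and }\xi>0\quad\Longrightarrow\quad\|c_j-c_B\|\le\omega/2 .
\end{equation}

\emph{Relevant path pieces.} Let $P_t$ be relevant, so that $t<T$, and put $r_t=\|v-c_t\|$. Expanding $P_{t\pm1}(p)-P_t(p)\ge-1$ and using \eqref{eq:path} gives
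\begin{equation}\label{eq:time}
-6-r_t/8\le\tau-t\le-2+r_t/8 .
\end{equation}
For $t=0$ the left inequality follows from $\tau>-2$ instead. As $|j-t|\le|\tau-t|+\frac12$, we obtain $\|c_t-c_j\|\le1+r_t/64$. Hence
\begin{equation}\label{eq:rt}
r_t\le\tfrac{64}{63}(r+1),\qquad\|c_t-c_j\|\le1+\tfrac1{63}(r+1).
\end{equation}

\emph{Conclusion.} If $r\le3$, only path pieces are relevant. They have $r_t<5$, so $\partial_\tau P_t=1+\tau-t\le-3/8$ by \eqref{eq:time}, and the claim holds.

If $r>3$, put $u=(v-c_j)/r$. For a relevant path piece, \eqref{eq:rt} gives $r_t\le2r$ and $u^\top(v-c_t)\ge r/2$. By \eqref{eq:time}, $\partial_\tau P_t\ge-5-r/4\ge-2r$. Thus $(1,6u)^\top\nabla P_t\ge r>1$. For a relevant room with $\xi>0$, \eqref{eq:half} gives $u^\top(v-c_B)/\omega\ge1/3$. So every relevant room has $(1,6u)^\top\nabla P_B\ge1-\xi+2\xi\ge1$. Since $\|(1,6u)\|<7$, the proof is complete.
\end{proof}

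\subsection{Bridges and keys}
Number the leaves $1,\dots,\Lambda$ in order. \emph{Bridge $\ell$} is the single transfer of leaf $\ell$. Set
\[
A=2W_0,\qquad\beta=\frac1{4A^2\rho},\qquad\lambda=32A^2,\qquad\eps_0=\frac\beta{32A}.
\]
We add a variable $z$, which has $m$ entries in case (a) and $m+n-s$ entries in case (b). Let $z^*$ have its first $m$ entries equal to $A$ and any others zero. In case (a), a \emph{key} is obtained from $z^*$ by zeroing $\rho$ entries. In case (b), it is obtained by zeroing $\rho/2$ nonzero entries and raising $\rho/2$ zero entries to $A$. There are $M$ keys. Each is at distance $A\sqrt\rho$ from $z^*$, and distinct keys are at least $2W_0$ apart.

Draw keys $z^1,\dots,z^\Lambda$ uniformly, independently of each other and of the path. For each piece $P$ define
\[
F_P(p,z)=P(p)+\frac\beta2\|z-z^*\|^2+
\begin{cases}\frac12\|z-z^\ell\|^2&\text{if $P$ belongs to bridge }\ell,\\0&\text{if $P$ belongs to no bridge.}\end{cases}
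\]
Each $\nabla F_P$ is $2$-Lipschitz. Let $F=\min_PF_P$, and call $P$ \emph{active} at $w$ if $F_P(w)=F(w)$. We smooth $F$ by setting
\begin{equation}\label{eq:env}
\Phi(x)=\max_w\Big\{F(w)-\frac\lambda2\|w-x\|^2\Big\}.
\end{equation}
By Lemma \ref{lem:env}, the maximizer $w(x)$ is unique and $\nabla\Phi$ is $\lambda$-Lipschitz. Furthermore,
\begin{equation}\label{eq:grad}
\nabla\Phi(x)=\lambda(w(x)-x)\in\operatorname{conv}\{\nabla F_P(w(x))\mid P\text{ active at }w(x)\}.
\end{equation}

Let $P$ have an owner of level $i$. We say that $w=(p,z)$ \emph{exposes} $P$ if $\dist(p,K_P)<W_i$ and, when $P$ belongs to bridge $\ell$, also $\|z-z^\ell\|<W_0$. Comparing $P$ with the room of its owner by Lemma \ref{lem:vis}, we see that
\begin{equation}\label{eq:exp}
\text{every owned piece that is active at $w$ is exposed by $w$.}
\end{equation}
The last piece $P_T$ is owned by the root and belongs to no bridge.

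\begin{lemma}\label{lem:key}
Let $w=w(x)=(p,z)$. Suppose that $\|\nabla_p\Phi(x)\|\le\eps_0$ and that $w$ does not expose $P_T$. Then there is an index $\ell$ such that
\begin{enumerate}
\item all bridge pieces active at $w$ belong to bridge $\ell$;
\item $\|z-z^\ell\|>1$;
\item $\Phi(\hat x)<F(w)-5/8$ whenever $\|\hat x-(p,z^\ell)\|\le1/(16A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:vis}, $P_T$ is not relevant at $p$. Since $\eps_0<1/7$, Lemma \ref{lem:slope} and \eqref{eq:grad} show that some active piece is not relevant. Thus
\[
F(w)>G(p)+1+\tfrac\beta2\|z-z^*\|^2 .
\]
Choose $P$ with $P(p)=G(p)$. As $F_P(w)\ge F(w)$, this piece belongs to some bridge $\ell$, and $\frac12\|z-z^\ell\|^2>1$. This proves (ii).

By Lemma \ref{lem:vis} and \eqref{eq:exp}, the dates of $P$ and of all active bridge pieces are within $W_0$ of $\tau$. Distinct bridges are separated by a rest of $R_0>2W_0$ steps. This proves (i).

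At $(p,z^\ell)$, the function $F_P$ has value $G(p)+1/8$, and its gradient has norm at most $1+W_0+\beta A\sqrt\rho\le A$. Therefore $F_P(\hat x)\le G(p)+1/4$ and $\|\nabla F_P(\hat x)\|\le2A$. Lemma \ref{lem:env}(ii) gives $\Phi(\hat x)\le G(p)+3/8$, which proves (iii).
\end{proof}

We now define the instance. Let $\bar x$ have its $1+q$ entries of type $p$ equal to $R_\kappa+4$ and its entries of type $z$ equal to zero. In case (a), put
\[
\check x=(x_1,\dots,x_s)-\bar x,\qquad f_0(x)=\frac{\Phi(\check x)}\lambda+\frac12\sum_{j>s}x_j^2,\qquad X_0=\R^n .
\]
In case (b), put $\check x=x-\bar x$ and $f_0(x)=\Phi(\check x)/\lambda$, with
\[
X_0=\Big\{(p,z)\ \Big|\ p_i\ge1\ \forall i,\quad0\le z_j\le A\ \forall j,\quad\sum_jz_j=mA\Big\}.
\]
In both cases $\nabla f_0$ is $1$-Lipschitz. The function $f_0$ is coercive because $\Phi\ge F$. Put $\eps_1=\eps_0/\lambda$.

\begin{proposition}\label{prop:end}
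If $(x,y)$ is $(\eps_1,\eps_1^2)$-$\N_\rho$-stationary for $f_0$ and $X_0$, then $w(\check x)$ exposes $P_T$.
\end{proposition}
\begin{proof}
Write $w=w(\check x)=(p,z)$ and $g=\nabla\Phi(\check x)$, and suppose that $w$ does not expose $P_T$. We have $\lambda\eps_1^2<\beta A^2<1/2$. It therefore suffices to find a neighbor at which $\lambda f_0$ is lower by at least $\beta A^2$.

By Lemma \ref{lem:vis}, every $K_P$ lies in the room of the root, where all coordinates are at least $-R_\kappa$. For a coordinate $i$ of type $p$, \eqref{eq:grad} thus gives $g_i\le1+w_i+R_\kappa=x_i-3+g_i/\lambda$. Hence
\begin{equation}\label{eq:sign}
x_i\le2\quad\Longrightarrow\quad g_i\le-1 .
\end{equation}

\emph{Case (a).} We claim that $|g_i|>\eps_0$ whenever $i\le s$ and $x_i=0$. For type $p$ this follows from \eqref{eq:sign}. For type $z$, suppose $|g_i|\le\eps_0$. Then $|w_i|\le\eps_0$, and since keys are nonnegative, \eqref{eq:grad} gives $g_i\le\beta(\eps_0-A)+\eps_0<-\eps_0$. This contradiction proves the claim.

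Suppose $y_i=1$ for some $i\le s$. If $|I_0(y)|<s$, add $i$ to $I_0(y)$. Otherwise exchange $i$ for some $j>s$ in $I_0(y)$. The resulting neighbor has value at most $f_0(x)$ and residual at least $|g_i|/\lambda>\eps_1$, contrary to Definition \ref{def:stat}(ii). So $I_0(y)=\{1,\dots,s\}$ and $\|g\|\le\eps_0$.

Take $\ell$ from Lemma \ref{lem:key}, and let $J$ be the set of the $\rho$ zero entries of $z^\ell$. By part (i) of that lemma and \eqref{eq:grad},
\begin{equation}\label{eq:gz}
g_z=\beta(z-z^*)+\vartheta(z-z^\ell)\quad\text{for some }\vartheta\in[0,1].
\end{equation}
The vectors $z^\ell$ and $z^*$ agree outside $J$. So the part of $z-z^\ell$ outside $J$ has norm at most $\eps_0/\beta=1/(32A)$. Also $\|\check x-w\|\le\eps_0/\lambda\le1/(32A)$. Zeroing the entries $J$ of $\check x$ therefore gives a point within $1/(16A)$ of $(p,z^\ell)$, and this point corresponds to a neighbor of $(x,y)$. Since
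\begin{equation}\label{eq:val}
\Phi(\check x)=F(w)-\|g\|^2/(2\lambda)\ge F(w)-1/8,
\end{equation}
Lemma \ref{lem:key}(iii) shows that this neighbor lowers $\lambda f_0$ by more than $1/2$.

\emph{Case (b).} A feasible $x$ has $1+q$ nonzero entries of type $p$. Its remaining part $x_z$ must therefore have $m$ entries equal to $A$ and all others zero. The neighbors keep the part of type $p$ and replace $x_z$ by any such vector that differs in at most $\rho$ entries.

The residual has components $|\min\{x_i-1,g_i/\lambda\}|$ over the coordinates of type $p$. If one of these minima were attained by $x_i-1$, we would have $x_i\le2$ and $g_i\ge0$, contrary to \eqref{eq:sign}. Hence $\|g_p\|\le\eps_0$. Take $\ell$ from Lemma \ref{lem:key}, so that \eqref{eq:gz} holds again.

Suppose a bridge piece is active at $w$. Then $\|z-z^\ell\|<W_0$ by \eqref{eq:exp}, so $\|g_z\|\le A$ and $\|x_z-z\|\le1$. Thus $\|x_z-z^\ell\|<A$, which forces $x_z=z^\ell$. This contradicts Lemma \ref{lem:key}(ii).

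So no bridge piece is active. Let $\Phi^\circ\ge\Phi$ be the envelope \eqref{eq:env} formed without the bridge pieces. Lemma \ref{lem:env}(iii) gives $\Phi(\check x)=\Phi^\circ(\check x)$. The function $\Phi^\circ$ separates into a function of $p$ and $\frac{\beta'}2\|z-z^*\|^2$, where $\beta'=\beta\lambda/(\lambda-\beta)\ge\beta$. If $x_z\ne z^*$, one swap towards $z^*$ lowers $\Phi^\circ$, and hence $\Phi$, by at least $\beta A^2$. If $x_z=z^*$, then $g_z=0$ and \eqref{eq:val} holds. By Lemma \ref{lem:key}(iii), the neighbor with part $z^\ell$ then lowers $\Phi$ by more than $1/2$.
\end{proof}

\subsection{Counting the calls}
Let $t_\ell$ be the time at which the rest of leaf $\ell$ ends, and put $t_{\Lambda+1}=T$. Define $F^\ell$, $\Phi^\ell$ and $w^\ell$ as before, using only the pieces of date at most $t_\ell$. Let $\F_\ell$ be the $\sigma$-field generated by the $V_B$ with $a_B\le t_\ell$, the $U_B$ with $b_B\le t_\ell$, and $z^1,\dots,z^{\ell-1}$. It determines those pieces and their keys.

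\begin{lemma}\label{lem:hide}
Let $B_0$ be leaf $\ell$, let $B_j$ be its ancestor of level $j$, and let $w=(\tau,v,z)$ be $\F_\ell$-measurable.
\begin{enumerate}
\item The probability that $w$ exposes a piece of bridge $\ell$ is at most $1/M$.
\item For $1\le j\le\kappa$, the probability that $w$ exposes a piece with date in $(b_{B_{j-1}},b_{B_j}]$ is at most $2^{-h_jq/4}/\Lambda_j$.
\end{enumerate}
These cases cover all pieces of date greater than $t_\ell$.
\end{lemma}
\begin{proof}
The last statement is clear from the construction. For (i), at most one key is at distance less than $W_0$ from $z$, and $z^\ell$ is independent of $\F_\ell$.

For (ii), write $h=h_j$. Each piece in question belongs to a later transfer of $B_j$, or has its date in the time interval of a later child of $B_j$.

A later transfer starts at the exit of a child $B'$, which is $B_{j-1}$ or a later child. It ends at the center of the next child or at the exit of $B_j$. The displacement $U_{B'}$ and the displacement defining the endpoint are not among the generators of $\F_\ell$. At each point $c_t$ of the transfer, one of the two has coefficient at least $1/2$. Given all the other random variables, $c_t$ is then uniform in a ball of radius at least $R_{j-1}/64$. So $P_t$ is exposed with probability at most $(64W_j/R_{j-1})^q\le2^{(8-3h)q}$.

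If $w$ exposes a piece dated in the interval of a later child $B''$, then $\|v-c_{B''}\|\le R_{j-1}+W_j\le2R_{j-1}$, by \eqref{eq:path} and Lemma \ref{lem:vis}. Conditioning on everything except $V_{B''}$, this has probability at most $(64R_{j-1}/R_j)^q\le2^{(8-3h)q}$.

By \eqref{eq:dur}, there are at most $16^{E_j}$ transfer steps and children in total. Also $\Lambda_j\le16^{E_j}$. By \eqref{eq:scales}, the probability in (ii) multiplied by $\Lambda_j$ is at most
\[
2^{48h+32+8q-3hq}\le2^{-hq/4},
\]
where we used $h\ge40$ and $q\ge20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Scaling.} Start at the feasible point with $\check x=(0,0,z^*)$ and, in case (a), $x_j=0$ for $j>s$. There $\Phi\le1$, by Lemma \ref{lem:env}(ii) applied to $P_0$. Everywhere $\Phi\ge F\ge-4T-\frac12$. So the initial gap of $f_0$ is at most $5T/\lambda$.

Put $\chi=\eps/\eps_1$, $f(x)=\chi^2f_0(x/\chi)$ and $X=\chi X_0$, and scale the starting point by $\chi$. This preserves the Lipschitz constant and the neighborhoods. It multiplies residuals by $\chi$ and values by $\chi^2$. Neither $X$ nor the starting point is random. By \eqref{eq:dur}, the initial gap of $f$ is at most
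\[
5\lambda T\eps^2/\eps_0^2\le C\rho^2\eps^2\Lambda,\qquad C=5\lambda(128A^3)^2\,16^{E_0}.
\]
Take $\Lambda^*=\lfloor\Delta/(C\rho^2\eps^2)\rfloor$ and $Q=\lfloor M/16\rfloor$. The gap is then at most $\Delta$, and $Q\Lambda/2\ge M\Delta/(256\,C\rho^2\eps^2)$.

By averaging over the random seed, it suffices to show that a deterministic algorithm with at most $Q\Lambda/2$ calls fails on the random instance with probability at least $3/4$. We regard its calls as queries to $\Phi$. We append its output as a further query and repeat that query indefinitely.

\emph{Simulation.} Keep a counter $\ell$, initially $1$, and stop when it reaches $\Lambda+1$. To \emph{test} the pending query $x$, compute $w^\ell(x)$. The test is \emph{clean} if this point exposes no piece of date greater than $t_\ell$.
\begin{itemize}
\item After a clean test, answer the query using $\Phi^\ell$ and pass to the next query. If this was the $Q$th clean test with counter $\ell$, call $\ell$ \emph{complete} and increase the counter by one.
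\item After any other test, leave the query pending. Raise the counter to the least $\ell'$ such that all exposed pieces have date at most $t_{\ell'}$.
\end{itemize}
In a clean test, \eqref{eq:exp} gives $F(w^\ell(x))=F^\ell(w^\ell(x))$. By Lemma \ref{lem:env}(iii), the answer is the true one and $w(x)=w^\ell(x)$. In particular, $w(x)$ does not expose $P_T$. By Proposition \ref{prop:end}, a query answered in the simulation is not a solution for any label.

\emph{Independence.} For each $\ell$, consider also the simulation that disregards all pieces of date greater than $t_\ell$, run until it has made $Q$ tests with counter $\ell$. These tests use $\F_\ell$-measurable points $w_{\ell,1},\dots,w_{\ell,Q}$. If the true counter ever equals $\ell$, then no earlier test exposed a piece of date greater than $t_\ell$. The two simulations have then agreed so far. So the points tested with counter $\ell$ in the true simulation form an initial segment of $w_{\ell,1},\dots,w_{\ell,Q}$.

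\emph{Counting.} If $\ell$ is not complete, then some $w_{\ell',i}$ with $\ell'\le\ell$ exposes a piece of date greater than $t_\ell$. Apply Lemma \ref{lem:hide} to leaf $\ell'$. Its case (i) can occur only if $\ell'=\ell$. Its case (ii) with index $j$ can occur only if leaves $\ell'$ and $\ell$ have the same ancestor of level $j$, which leaves at most $\Lambda_j$ choices of $\ell'$. Therefore
\[
\Pr(\ell\text{ is not complete})\le\frac QM+Q\sum_{j\ge1}2^{-h_jq/4}\le\frac1{16}+\frac M{16}\,2^{1-10q}\le\frac18 .
\]
By Markov's inequality, more than $\Lambda/2$ indices are complete with probability at least $3/4$. On that event the simulation answers more than $Q\Lambda/2$ queries. The output is among them, so it is not a solution.
\end{proof}

\section{Conclusions}\label{sec:end}
Comparing all neighbors and accepting jumps at a threshold of order $1/k$ extends the guarantee of \cite{LLRS} to every accumulation point, under weaker assumptions. The same rule gives convergence of the whole sequence on KL problems. For Hamming neighborhoods of fixed radius it is also optimal: in the worst case, an algorithm must pay for a constant fraction of a neighborhood scan for each decrease of order $\eps^2/L$.

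The constant in Theorem \ref{thm:low} is very large and has not been optimized. Our bounds do not determine the complexity for small $s$, for odd $\rho$ with general $X$, or for convex $f$. Nor do they give the exact dependence on $\rho$.

\appendix
\section{On the smoothing of a finite minimum}\label{app}
The envelope \eqref{eq:env} is the regularization of Lasry and Lions \cite{LL}. We prove the properties used above.

\begin{lemma}\label{lem:env}
Let $F$ be the minimum of finitely many functions $F_P$ with $2$-Lipschitz gradients. Let $\lambda\ge4$, and define $\Phi$ by \eqref{eq:env}.
\begin{enumerate}
\item The maximizer $w(x)$ is unique, \eqref{eq:grad} holds, and $\nabla\Phi$ is $\lambda$-Lipschitz.
\item For every $P$ we have $F\le\Phi\le F_P+\|\nabla F_P\|^2/\lambda$.
\item Let $F'$, $\Phi'$ and $w'$ be formed from a nonempty subfamily. Suppose that $F(w'(x))=F'(w'(x))$, or that the subfamily contains all functions active at $w(x)$. Then $w(x)=w'(x)$, and $\Phi$ and $\Phi'$ have the same value and gradient at $x$.
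\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $F-\|\cdot\|^2$ is a minimum of concave functions. So the objective in \eqref{eq:env} is strongly concave and has a unique maximizer $w$. The vector $g(x)=\lambda(w-x)$ lies in the convex hull of the active gradients, since otherwise a separating direction would increase the objective. In particular, $g(x)-2w$ is a supergradient of $F-\|\cdot\|^2$ at $w$.

Take two points $x_1,x_2$ with associated vectors $w_1,w_2$ and $g_1,g_2$. Monotonicity of supergradients gives $(g_1-g_2)^\top(w_1-w_2)\le2\|w_1-w_2\|^2$. Since $x_i=w_i-g_i/\lambda$,
\[
\|x_1-x_2\|^2\ge\Big(1-\frac4\lambda\Big)\|w_1-w_2\|^2+\frac{\|g_1-g_2\|^2}{\lambda^2}.
\]
So $g$ is $\lambda$-Lipschitz. Using $w_1$ as a candidate at $x_2$ gives
\[
\Phi(x_2)\ge\Phi(x_1)+g_1^\top(x_2-x_1)-\tfrac\lambda2\|x_2-x_1\|^2 .
\]
Together with the symmetric inequality, this shows that $\nabla\Phi=g$.

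(ii) The choice $w=x$ gives the lower bound. For the upper bound, use $F(x+u)\le F_P(x)+\nabla F_P(x)^\top u+\|u\|^2$ in \eqref{eq:env}. Maximizing over $u$ gives $\Phi\le F_P+\|\nabla F_P\|^2/(2\lambda-4)$, and $2\lambda-4\ge\lambda$.

(iii) In the first case, $F\le F'$ with equality at $w'(x)$, so $w'(x)$ also solves \eqref{eq:env}. In the second case, $F=F'$ near $w(x)$. Then $w(x)$ is a local maximizer of the concave problem defining $\Phi'(x)$, and hence its global maximizer. In both cases the values agree, and the gradients agree by (i).
\end{proof}

\end{document}
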